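# The Round Complexity of Extrapolation in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedExProx (Li, Acharya and Richtárik, 2024) improves FedProx by extrapolating the average of the clients' proximal points. We study how far this mechanism can go when convex clients share a minimizer, their Hessians differ by at most $\delta$, and their average has quadratic growth $\mu$. Let $\kappa=\delta/\mu$. Constant extrapolation needs $\Theta(\kappa^2)$ rounds. Our main theorem shows that on quadratics, a fixed extrapolation schedule with two local step sizes needs only $\kappa^{1/2+o(1)}$ rounds. This exponent is optimal and was previously attained by combining drift correction with momentum. Here the clients are unmodified and the server stores only the model. The same theorem holds for FedAvg. For general convex losses, we prove that the minimax complexity of deterministic proximal methods is $\Theta(\kappa)$, even if they use memory and client-specific queries.

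## 1 Introduction

In federated learning, $n$ clients and a server cooperate to solve

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),$$

and the main cost is the number of communication rounds. FedAvg (McMahan et al., 2017) averages the results of local gradient steps. FedProx (Li et al., 2020) averages local proximal points. Li, Acharya and Richtárik (2024) let the server move beyond this average:

$$x_{k+1}=x_k+\alpha_k\Big(\frac1n\sum_{i=1}^n \operatorname{prox}_{\gamma_k f_i}(x_k)-x_k\Big).\tag{1}$$

They call the method FedExProx and analyze it under interpolation with $\gamma_k\equiv\gamma$. It is then gradient descent on the average of the clients' Moreau envelopes.

Local training should help most when the clients resemble each other. If their Hessians differ by at most $\delta$, the best methods need about $\sqrt{\delta/\mu}$ rounds, however large the smoothness constants are (Kovalev et al., 2022; Jiang et al., 2024). These methods add a gradient correction to the local problem and use momentum. Iteration (1) does neither. We ask how much of their performance extrapolation alone can recover.

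### 1.1 Contributions

Table 1 summarizes the results.

- **Extrapolation alone is near-optimal on quadratics.** A periodic schedule with positive $\alpha_k$ and two values of $\gamma_k$ halves the distance to the solution set in $\kappa^{1/2+o(1)}$ rounds. The schedule does not depend on smoothness, dimension or the number of clients. FedAvg with a server step size schedule attains the same rate (Theorem 2).
- **Two local step sizes are necessary.** With one local step size, constant extrapolation needs $\Theta(\kappa^2)$ rounds, and every extrapolation rule needs $\Omega(\kappa)$ (Theorem 1).
- **General convex problems are harder by a square.** Every deterministic proximal method needs $\Omega(\kappa)$ rounds (Theorem 3). FedProx with server momentum attains this bound (Theorem 4).

**Table 1.** Worst-case number of rounds needed to halve the distance to the solution set, with no bound on smoothness.

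| Method | Quadratic | General convex |
|---|---|---|
| (1) with one $\gamma$ and one $\alpha$ | $\Theta(\kappa^2)$ | $\Theta(\kappa^2)$ |
| (1) with one $\gamma$ and arbitrary $\alpha_k$ | $\Omega(\kappa)$ | $\Omega(\kappa)$ |
| (1) with two values of $\gamma$ and scheduled $\alpha_k$ | $\kappa^{1/2+o(1)}$ | $\Omega(\kappa)$ |
| Best deterministic proximal method | $\kappa^{1/2+o(1)}$ | $\Theta(\kappa)$ |

### 1.2 Related work

**Server extrapolation.** The technique comes from parallel projection methods (Pierra, 1984; Necoara et al., 2019), and Jhunjhunwala et al. (2023) applied it to FedAvg. Anyszka et al. (2024) showed that the original FedExProx bound does not improve on gradient descent for quadratics. They replaced it by the condition number of the averaged Moreau envelope, which our Theorem 1 shows can be of order $\kappa^2$. Novoselov et al. (2026) apply acceleration to Moreau envelopes under interpolation, as we do in Theorem 4, with rates in terms of smoothness.

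**Similarity.** DANE (Shamir et al., 2014) preconditions the global gradient by averaged local resolvents. Arjevani and Shamir (2015) proved a lower bound of order $\sqrt\kappa$, which the corrected and accelerated methods cited above match. SCAFFOLD also exploits similarity through a correction (Karimireddy et al., 2020; Tovmasyan et al., 2026). Patel et al. (2024) study uncorrected local SGD with a fixed number of local steps. Stochastic proximal methods under similarity were analyzed by Khaled and Jin (2023) and Tovmasyan et al. (2025), and our baseline Theorem 1(i) is close to that work.

**Step size schedules.** Chebyshev steps accelerate gradient descent on a single quadratic (Young, 1953). We use their stable ordering, due to Lebedev and Finogenov (1971); see also Agarwal et al. (2021). Nesting long explicit steps between damping steps is the idea behind telescopic projective integration (Gear and Kevrekidis, 2003). The difficulty here is that rounds with different local step sizes act by matrices that do not commute. We handle it with an error norm that is almost preserved from one level of nesting to the next.

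**Lower bounds.** We use the resisting oracle of Nemirovski and Yudin (1983) and a chain split between two clients, as in Arjevani and Shamir (2015) and Woodworth and Srebro (2016). The new ingredient is a chain of length $\Theta(\kappa)$, rather than $\Theta(\sqrt\kappa)$, whose two halves remain similar.

## 2 Preliminaries

**Definition 1 (Proximity operator and Moreau envelope).** For a proper closed convex $\phi$ and $\gamma>0$, let $\operatorname{prox}_{\gamma\phi}(x)$ and $M^\gamma_\phi(x)$ be the minimizer and the minimum of $z\mapsto\phi(z)+\frac1{2\gamma}\|z-x\|^2$. Put $M^\gamma:=\frac1n\sum_iM^\gamma_{f_i}$.

**Assumption 1 (Convexity).** Each $f_i$ is proper, closed and convex, and $\mathcal X_\star:=\arg\min f$ is nonempty.

We write $\operatorname{dist}(x)$ for the distance from $x$ to $\mathcal X_\star$.

**Assumption 2 (Similarity).** We have $f_i=f+h_i$, where the $h_i:\mathbb R^d\to\mathbb R$ are differentiable, $\sum_ih_i=0$, and each $\nabla h_i-\nabla h_j$ is $\delta$-Lipschitz.

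**Assumption 3 (Interpolation).** Each $\nabla h_i$ vanishes on $\mathcal X_\star$.

For differentiable losses, this says that the clients have a common minimizer, as in Li et al. (2024).

**Assumption 4 (Quadratic growth).** We have $f(x)-\inf f\ge\frac\mu2\operatorname{dist}^2(x)$ for all $x$, where $0<\mu\le\delta$.

No growth is required of individual clients, so each may be overparameterized. A *problem* is a collection of losses satisfying Assumptions 1–4. It is *quadratic* if, up to constants, $f_i(x)=\frac12\langle x-x_\star,A_i(x-x_\star)\rangle$. In that case $A_i\succeq0$, $\|A_i-A_j\|\le\delta$, and the nonzero eigenvalues of $A:=\frac1n\sum_iA_i$ are at least $\mu$.

Throughout, all clients participate in each round, and

$$\kappa:=\frac\delta\mu,\qquad \sigma:=\frac{\mu}{4\delta^2}.$$

## 3 Constant extrapolation

We first consider a single local step size.

**Theorem 1.** *Run (1) with $\gamma_k\equiv\gamma$.*

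*(i) If $\gamma\ge\sigma$ and $\alpha_k\equiv1$, then on every problem*
$$\operatorname{dist}^2(x_K)\le\Big(1-\frac1{9\kappa^2}\Big)^K\operatorname{dist}^2(x_0).$$

*(ii) Let $\kappa\ge6$. For every $\gamma>0$ there are a quadratic problem and $x_0\notin\mathcal X_\star$ such that, for every constant $\alpha$,*
$$\operatorname{dist}^2(x_K)\ge\frac12\Big(1-\frac{16}{\kappa^2}\Big)^{2K}\operatorname{dist}^2(x_0).$$

*(iii) Let $\kappa\ge6$. For every $\gamma>0$ and $K\ge1$ there are a quadratic problem and $x_0\notin\mathcal X_\star$ such that, for all real $\alpha_0,\dots,\alpha_{K-1}$,*
$$\operatorname{dist}(x_K)\ge\Big(1-\frac6\kappa\Big)^K\operatorname{dist}(x_0).$$

**Remark 1.** The problem in (iii) is fixed before the $\alpha_k$ are chosen. The bound therefore covers the gradient diversity and Polyak rules of Li et al. (2024).

## 4 Scheduled extrapolation

Our main result also covers *extrapolated FedAvg*. This is (1) with each proximal point replaced by the result of $E_k$ local gradient steps of size $\eta$ started at $x_k$.

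**Theorem 2.** *For every $\beta>0$ there is a constant $C_\beta$ such that the following holds for all $\delta\ge\mu>0$.*

*(i) (FedExProx) There is a list of $K\le C_\beta\kappa^{1/2+\beta}$ pairs of positive numbers $(\gamma_k,\alpha_k)$ such that, on every quadratic problem and from every $x_0$,*
$$\operatorname{dist}(x_K)\le\tfrac12\operatorname{dist}(x_0).$$
*The list depends only on $(\beta,\delta,\mu)$, and $\gamma_k$ takes two values.*

*(ii) (FedAvg) Given also $L_{\max}\ge\max_i\|A_i\|$, the same guarantee holds for extrapolated FedAvg with one local step size $\eta$ and with $E_k\in\{1,E\}$, where $E\le1+L_{\max}/\delta$.*

Repeating the list reduces the distance by a factor $\varepsilon$ in $O_\beta(\kappa^{1/2+\beta}\log\frac1\varepsilon)$ rounds.

The proof uses two kinds of rounds. Let
$$H_i:=A_i(I+\sigma A_i)^{-1},\qquad H:=\frac1n\sum_iH_i=\nabla^2M^\sigma.$$
For any $s,\gamma>0$, direct substitution in (1) shows that the error $x_k-x_\star$ is multiplied by

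$$I-sH\qquad\text{if }(\gamma_k,\alpha_k)=\Big(\sigma,\frac s\sigma\Big),\tag{2}$$

$$P_0:=\frac1n\sum_i(I+\gamma H_i)^{-1}\qquad\text{if }(\gamma_k,\alpha_k)=\Big(\sigma+\gamma,\frac{\gamma}{\sigma+\gamma}\Big).\tag{3}$$

The short round (2) sees the small curvature of $f$, but a large $s$ amplifies directions of large curvature. The long round (3) damps those directions. It may make almost no progress in the slow ones, because each client drifts toward its own solution set.

We surround Chebyshev steps of type (2) with long rounds. The whole product then serves as the damping step at the next level. The matrices $P_0$ and $H$ do not commute, but convexity of the clients forces the resulting error to be of order $\sqrt\lambda$ on directions of curvature $\lambda$ (Lemma 2). In a norm that records this, strengthening the damping by a factor $G$ costs a factor $\tilde O(\sqrt G)$ in rounds and only $O(\log^3G)$ in error (Lemma 4).

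**Remark 2 (A schedule of period three).** A quadratic gain over constant extrapolation is already available with small constants. Take $\gamma=1/\delta$ and run (3), then (2) with $\alpha_k=2\kappa$, then (3). The error is multiplied by $T=P_0(I-\frac1{2\delta}H)P_0$.

Appendix E.2 shows that $H\succeq\frac49\mu I$ on the range of $A$ and that $H\preceq H_i+\delta I$. With $R_i=(I+H_i/\delta)^{-1}$, Jensen's inequality gives
$$P_0HP_0\preceq\frac1n\sum_iR_i(H_i+\delta I)R_i\preceq\delta I.$$
Hence $-\frac12I\preceq T\preceq(1-\frac2{9\kappa})I$ on that range.

**Remark 3 (Local rate).** Suppose the $f_i$ are twice continuously differentiable and the minimizer is unique. The Jacobian at $x_\star$ of one period of Theorem 2 is the corresponding matrix for $A_i=\nabla^2f_i(x_\star)$, so its norm is at most $\frac12$. The same complexity therefore holds near $x_\star$.

## 5 Optimality

A *deterministic proximal method* starts at $x_0=0$. In each round it sends each client $i$ a point $\xi_i$ and a step size $\gamma_i>0$, and receives $\operatorname{prox}_{\gamma_if_i}(\xi_i)$. The queries and the final output $\hat x$ may be arbitrary functions of $\delta$, $\mu$ and all earlier answers. This model allows momentum, adaptive extrapolation, and splitting methods with client state.

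**Theorem 3.** *Consider a deterministic proximal method that uses $K\ge1$ rounds.*

*(i) If $K\le\sqrt\kappa/4-1$, there is a quadratic problem with two clients on which $\operatorname{dist}^2(\hat x)\ge\frac12\operatorname{dist}^2(x_0)>0$. This remains true if clients also return gradients, or results of local gradient steps, from their query points.*

*(ii) If $K\le\kappa/32-2$, the same inequality holds on some problem with two clients.*

*(iii) In (ii), the losses can be chosen with Lipschitz gradients in either of two cases:*

- *the queries and output depend continuously on the earlier answers; or*
- *the answers may contain errors of norm at most $\rho$, for an arbitrarily small fixed $\rho>0$.*

Part (i) shows that the exponent in Theorem 2 is optimal. Part (iii) shows that no schedule depending only on $(\delta,\mu)$ can extend Theorem 2 globally to smooth convex losses. Part (ii) is tight by the next result.

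**Theorem 4.** *Apply Nesterov's accelerated gradient method to $M^\sigma$ with step size $\sigma$. Each iteration is one FedProx round followed by a server momentum step. On every problem, $\lceil12\kappa\rceil$ rounds halve $\operatorname{dist}(x)$.*

## 6 Conclusion

On interpolating quadratics, extrapolation can replace both drift correction and momentum at a cost of a factor $\kappa^{o(1)}$. On general convex problems, the optimal rate of deterministic proximal methods is $\Theta(\kappa)$, and client state does not improve it.

### 6.1 Limitations

Theorem 2 assumes exact arithmetic, full participation, and known bounds on $\delta$ and $\mu$. Its constant is large, so the schedule establishes what is possible rather than what to run in practice. Theorem 3 concerns deterministic methods. In part (iii) the smoothness constant is chosen after the method, so methods tuned to $L_{\max}$ or given exact gradients are not covered.

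### 6.2 Future work

It remains open whether the factor $\kappa^{o(1)}$ can be removed, and how large a sampled cohort must be to preserve Theorem 2. We also do not know whether extrapolation without momentum attains $O(\kappa)$ on general convex problems.

## A Notations

We write $\operatorname{avg}_i$ for $\frac1n\sum_{i=1}^n$. Matrix norms are spectral norms, and $T_m$ is the Chebyshev polynomial of degree $m$. When a scalar function is applied to a symmetric matrix, bounds on the function are required only on the spectrum.

## B Basic facts

**Fact 1** (Beck, 2017, Chapter 6). For a proper closed convex $\phi$, the envelope $M_\phi^\gamma$ is convex and $\frac1\gamma$-smooth, with gradient $(x-\operatorname{prox}_{\gamma\phi}(x))/\gamma$. For all $z$,
$$\phi(z)+\tfrac1{2\gamma}\|z-x\|^2\ge M^\gamma_\phi(x)+\tfrac1{2\gamma}\|z-\operatorname{prox}_{\gamma\phi}(x)\|^2.$$

**Fact 2** (Beck and Teboulle, 2009, Theorem 4.4). On a convex $L$-smooth function $F$ with minimizer $x_\star$, the accelerated gradient method with step size $1/L$ satisfies $F(x_K)-\inf F\le2L\|x_0-x_\star\|^2/(K+1)^2$.

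**Fact 3** (Convexity of the matrix inverse). If $X_i\succ0$ for all $i$, then $\operatorname{avg}_iX_i^{-1}\succeq(\operatorname{avg}_iX_i)^{-1}$.

**Fact 4** (Chebyshev polynomials). We have $T_{2m}=2T_m^2-1$, and $|T_m|\le1$ on $[-1,1]$. On $[1,\infty)$, $T_m$ is nondecreasing and
$$1+m^2(y-1)\le T_m(y)\le\big(y+\sqrt{y^2-1}\big)^m.$$
Every polynomial $q$ of degree at most $m$ satisfies, for $x\ge1$,
$$|q(x)|\le T_m(2x-1)\max_{[0,1]}|q|\le(4x)^m\max_{[0,1]}|q|.\tag{4}$$

## C Properties of the Moreau envelope

The next lemma is a version, under similarity, of the approximation bound for the proximal average (Yu, 2013).

**Lemma 1 (Growth).** *On every problem, each point of $\mathcal X_\star$ minimizes every $f_i$, and $\inf M^\gamma=\inf f$ for all $\gamma>0$. Moreover,*
$$M^\sigma(x)-\inf f\ge\tfrac{2\mu}9\operatorname{dist}^2(x).$$

## D Technical lemmas

In this section $H\succ0$ is a symmetric matrix. For $t>0$ define
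$$V_t:=(I+tH)^{1/2},\qquad U_t:=\big(I+(tH)^{-1}\big)^{1/2}.$$
Both matrices are $\succeq I$.

**Definition 2 (Filter).** A symmetric matrix $P$ is a *$(t,e)$-filter* if $P=\varphi(H)+\Delta$, where
$$|\varphi(\lambda)|\le\min\Big\{1,\frac1{4t\lambda}\Big\},\qquad\|V_t\Delta U_t\|\le e.$$

**Lemma 2 (One round is a filter).** *Let $H=\operatorname{avg}_iH_i$ with $H_i\succeq0$ and $\|H_i-H\|\le\delta$. Let $\gamma>0$, and let $E\ge\gamma\max_i\|H_i\|$ be a positive integer. Then*
$$\operatorname{avg}_i(I+\gamma H_i)^{-1}\qquad\text{and}\qquad\operatorname{avg}_i\big(I-\tfrac\gamma EH_i\big)^E$$
*are both $(\gamma/4,\,7\gamma\delta)$-filters.*

For an integer $J\ge3$, set
$$G:=2^{J-2},\qquad\Gamma:=800J^3,\qquad[p]:=\max_{0\le x\le1}\sqrt{1+Gx}\,|p(x)|.$$

**Lemma 3 (A schedule that is stable from both ends).** *There are $N\le84J^2\sqrt G$ numbers $r_1,\dots,r_N\in(0,1]$, with $r_k=r_{N+1-k}$, such that the polynomials $p_k(x):=\prod_{l\le k}(1-x/r_l)$ satisfy*
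$$|p_N(x)|\le\min\Big\{1,\frac1{4Gx}\Big\}\ \text{ on }(0,1],\qquad\sum_{k=0}^N[p_k]\,[p_{N-k}]\le63J^3\sqrt G.$$

**Lemma 4 (Amplification).** *There is $e_J\in(0,\frac14]$, depending only on $J$, with the following property. If $P$ is a $(t,e)$-filter and $e\le e_J$, then*
$$P':=P^2\Big(I-\frac t{r_N}H\Big)P^2\cdots P^2\Big(I-\frac t{r_1}H\Big)P^2$$
*is a $(Gt,\Gamma e)$-filter.*

## E Missing proofs of theorems

### E.1 Proof of Theorem 1

**Part (i).** Let $x_\star$ be the projection of $x_k$ onto $\mathcal X_\star$. Fact 1 and convexity of the squared norm give
$$\|x_{k+1}-x_\star\|^2\le\|x_k-x_\star\|^2-2\gamma\big(M^\gamma(x_k)-\inf f\big).$$
The quantity
$$\gamma\big(M^\gamma(x)-\inf f\big)=\operatorname{avg}_i\min_z\big\{\gamma(f_i(z)-\inf f_i)+\tfrac12\|z-x\|^2\big\}$$
is nondecreasing in $\gamma$. By Lemma 1, the decrease is therefore at least $\frac49\sigma\mu\operatorname{dist}^2(x_k)=\operatorname{dist}^2(x_k)/(9\kappa^2)$.

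**A family of instances.** On a quadratic problem, a round multiplies the error by $I-\alpha_kB$, where $B=I-\operatorname{avg}_i(I+\gamma A_i)^{-1}$. In $\mathbb R^2$, take two clients with
$$A_\pm=\frac{\delta\kappa}4v_\pm v_\pm^\top+cI,\qquad v_\pm=(\sin\theta,\pm\cos\theta),\qquad\sin\theta=\frac2\kappa,\qquad c\ge0.$$
Then $\|A_+-A_-\|=\delta|\cos\theta|\le\delta$ and $\lambda_{\min}(A)=\mu+c$.

By symmetry, $B$ is diagonal. Its first entry is at most $\sin^2\theta=4/\kappa^2$ at $c=0$, depends continuously on $c$, and tends to $1$ as $c\to\infty$. So it attains every value $b\in[4/\kappa^2,1/2]$.

Direct sums preserve the assumptions. We can thus prescribe finitely many eigenvalues of $B$ in this interval, together with the components of the initial error along their eigenvectors.

**Part (ii).** Put equal weight on $b=4/\kappa^2$ and $b=1/2$. If $\alpha\le4$, then $|1-4\alpha/\kappa^2|\ge1-16/\kappa^2$. If $\alpha>4$, then $|1-\alpha/2|>1$.

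**Part (iii).** Let $b_0,\dots,b_K$ be the extremal points of $T_K$ transplanted to $[4/\kappa^2,1/2]$, and let $l_j$ be their Lagrange basis. Put $r=\sqrt8/\kappa$. The signs of $l_j(0)$ alternate, so
$$S:=\sum_j|l_j(0)|=T_K\Big(\frac{1+r^2}{1-r^2}\Big)\le\Big(\frac{1+r}{1-r}\Big)^K.$$
Give the eigenvalue $b_j$ squared weight $|l_j(0)|/S$, so that $\operatorname{dist}(x_0)=1$. For $q(b)=\prod_k(1-\alpha_kb)$, the Cauchy–Schwarz inequality gives
$$1=q(0)=\sum_jl_j(0)q(b_j)\le S\operatorname{dist}(x_K).$$
Finally, $(1-r)/(1+r)\ge1-2r\ge1-6/\kappa$. ∎

### E.2 Proof of Theorem 2

**Step 1: Identify the available rounds.** Since $\ker A=\bigcap_i\ker A_i$, every round fixes $\ker A$ and preserves its orthogonal complement. We restrict all matrices to that complement.

For FedExProx, use $H_i$ and $H$ from Section 4. Lemma 1 gives $H\succeq\frac49\mu I$. Also
$$H_i-H_j=(I+\sigma A_i)^{-1}(A_i-A_j)(I+\sigma A_j)^{-1},$$
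so $\|H_i-H\|\le\delta$. By (2), one round implements $I-sH$ for any $s>0$. By (3) and Lemma 2, one round implements a $(\gamma/4,7\gamma\delta)$-filter $P_0$.

For FedAvg, use $H_i=A_i$, $E=\lceil\gamma L_{\max}\rceil$ and $\eta=\gamma/E$. A round with one local step and $\alpha_k=s/\eta$ implements $I-sH$. By Lemma 2, a round with $E$ local steps and $\alpha_k=1$ implements a $(\gamma/4,7\gamma\delta)$-filter $P_0$.

**Step 2: Choose the parameters.** Since $\log\Gamma=o(\log G)$ as $J\to\infty$, we can fix $J=J(\beta)$ such that
$$G>\Gamma,\qquad\Gamma\sqrt G\le(G/\Gamma)^{1/2+\beta}.$$
Let $q$ be the least integer with $(G/\Gamma)^q\ge63\kappa/e_J$, and set
$$\gamma:=\frac{e_J}{7\delta\,\Gamma^q}.$$
In particular $\gamma\le1/\delta$, which gives the stated bound on $E$.

**Step 3: Amplify.** Apply Lemma 4 $q$ times, starting from $P_0$. After $j\le q$ applications the error parameter is $e_J\Gamma^{j-q}\le e_J$, so each application is valid. The result $P_q$ is a $(t,e_J)$-filter with
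$$t=\frac{G^q\gamma}4=\Big(\frac G\Gamma\Big)^q\frac{e_J}{28\delta}\ge\frac9{4\mu}.$$
Consequently,
$$\|P_q\|\le\frac1{4t\lambda_{\min}(H)}+e_J\le\frac12.$$

**Step 4: Count the rounds.** Each level uses $2(N+1)$ copies of the previous level and $N$ short rounds. Since $3N+2\le\Gamma\sqrt G$, the total is at most
$$(\Gamma\sqrt G)^q\le\Big(\frac G\Gamma\cdot\frac{63\kappa}{e_J}\Big)^{1/2+\beta}=C_\beta\kappa^{1/2+\beta}.$$
All parameters are positive and depend only on the stated quantities. FedExProx uses only the local step sizes $\sigma$ and $\sigma+\gamma$. ∎

### E.3 Proof of Theorem 3

Let $\mathcal E_k\subseteq\mathbb R^m$ be the span of the first $k$ coordinate vectors. Call a problem on $\mathbb R^m$ *local* if every query in $\mathcal E_k$ has its answer in $\mathcal E_{k+1}$, for both clients and all step sizes.

**Step 1: Reduce to local problems.** Take a local problem with unique minimizer $x_\star$, and suppose $K<m$. We embed it in dimension $m+2K+1$ as $x\mapsto f_i(W^\top x)$, where $W$ has orthonormal columns $w_1,\dots,w_m$. This preserves the assumptions. The proximal point at $\xi$ becomes
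$$\xi+W\big(\operatorname{prox}_{\gamma f_i}(W^\top\xi)-W^\top\xi\big),$$
and local gradient steps transform in the same way. The gradient becomes $W\nabla f_i(W^\top\xi)$.

After seeing the queries of round $k$, choose $w_k$ orthogonal to all queries so far and to the earlier columns. After round $K$, choose the remaining columns orthogonal to all queries and to $\hat x$.

Each query in round $k$ then has $W^\top\xi\in\mathcal E_{k-1}$. By locality, its answer depends only on $w_1,\dots,w_k$, so the construction is consistent. Since $W^\top\hat x\in\mathcal E_K$,
$$\operatorname{dist}^2(\hat x)\ge\sum_{j>K}(x_\star)_j^2,\qquad\operatorname{dist}^2(x_0)=\|x_\star\|^2.\tag{5}$$

In both constructions below, $y_0=1$, and $d_j=y_{j-1}-y_j$ is called *link $j$*. Client 1 owns the odd links and client 2 owns the even links.

**Step 2: Part (i).** Let $m=\lfloor\sqrt\kappa/2\rfloor$ and $y_j=x_j$. Let $f_i$ be half the sum of the squares of client $i$'s links. The common minimizer is the all-ones vector.

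We have $0\preceq A_i\preceq2I$, so the similarity constant is at most $2$. Also $\|x-x_\star\|^2\le m^2\sum_jd_j^2=4m^2f(x)$. After multiplication by $\delta/2$, the similarity constant is at most $\delta$ and the growth constant is at least $\delta/(4m^2)\ge\mu$.

Each loss separates into blocks of at most two adjacent coordinates, and only link 1 has a constant term. Hence proximal points, gradients and local gradient steps are all local. Since $K\le m/2$, (5) proves the claim.

**Step 3: Part (ii).** Let $m=\lfloor\kappa/32\rfloor>K$. Put $y_j=x_j$ for $1\le j<m$ and $y_m=x_m/\sqrt m$. Define
$$\mathcal K=\{x:1\ge y_1\ge\dots\ge y_m\ge0\},\qquad a=\sum_{j\text{ odd}}d_j,\qquad b=\sum_{j\text{ even}}d_j,$$
$$f_1=\tfrac12a^2+\iota_{\mathcal K},\qquad f_2=\tfrac12b^2+\iota_{\mathcal K},$$
where $\iota_{\mathcal K}$ is the convex indicator function. The unique minimizer has $y\equiv1$, so $\|x_\star\|^2=2m-1$ and $(x_\star)_m^2=m$.

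*Similarity and interpolation.* We have $h_1=-h_2=\frac14(a+b)(a-b)$, whose gradient vanishes at $x_\star$. The sum $a+b=1-y_m$ has gradient of norm $1/\sqrt m$. The difference $a-b$ has gradient of norm at most $2\sqrt m$. Hence $\|\nabla^2(h_1-h_2)\|\le2$.

*Growth.* On $\mathcal K$,
$$f(x)\ge\tfrac18(1-y_m)^2,\qquad\|x-x_\star\|^2\le2m(1-y_m)^2.\tag{6}$$
The growth constant is therefore at least $1/(8m)$. Multiplying the losses by $\delta/2$ gives a problem with parameters $(\delta,\mu)$.

*Locality.* Let $\xi\in\mathcal E_k$ with $k\le m-2$, and let $p=\operatorname{prox}_{\gamma f_i}(\xi)$. Choose $l\in\{k+1,k+2\}$ so that client $i$ does not own link $l$. Set all coordinates of $p$ from position $l$ onward to zero.

The new point lies in $\mathcal K$. Links before $l$ are unchanged, and links after $l$ become zero. All links are nonnegative on $\mathcal K$, so $f_i$ does not increase. The distance to $\xi$ strictly decreases unless those coordinates were already zero. Optimality of $p$ therefore forces $p\in\mathcal E_{k+1}$.

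Now (5) gives $\operatorname{dist}^2(\hat x)\ge m>\frac12\operatorname{dist}^2(x_0)$.

**Step 4: Part (iii).** Keep the matrix $W$ constructed for part (ii). Before scaling, replace $\iota_{\mathcal K}$ by $\frac L2r(x)^2$, where $r(x)$ is the distance to $\mathcal K$ and $L\ge1$. The losses now have Lipschitz gradients, while $h_i$ and $x_\star$ are unchanged.

Applying (6) at the projection of $x$ onto $\mathcal K$ gives
$$\|x-x_\star\|\le\sqrt{2m}\,|1-y_m|+(1+\sqrt2)\,r(x).$$
Hence
$$\|x-x_\star\|^2\le4m(1-y_m)^2+12r(x)^2\le32m\,f(x).$$
After scaling, the growth constant is at least $\delta/(32m)\ge\mu$.

Let $L\to\infty$ and $(\xi_L,\gamma_L)\to(\xi,\gamma)$ with $\gamma>0$. Compare the objective value at the new proximal point with its value at the constrained proximal point $p$. This shows that the new points are bounded, that their distance to $\mathcal K$ tends to zero, and that every cluster point solves the constrained proximal problem. They therefore converge to $p$.

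The run in part (ii) has finitely many queries. For large $L$, all its answers are within $\rho$ of the exact answers for the smooth problem, which proves the inexact case. For a continuous method, induction over the rounds shows that its exact run on the smooth problem converges to its run in part (ii). The strict inequality at the end of Step 3 then persists for large $L$. ∎

### E.4 Proof of Theorem 4

By Fact 1, $x-\sigma\nabla M^\sigma(x)=\operatorname{avg}_i\operatorname{prox}_{\sigma f_i}(x)$, so each gradient step is a FedProx round. Fact 2 and Lemma 1 give
$$\operatorname{dist}^2(x_K)\le\frac9{2\mu}\cdot\frac{2\operatorname{dist}^2(x_0)}{\sigma(K+1)^2}=\frac{36\kappa^2}{(K+1)^2}\operatorname{dist}^2(x_0).$$
The factor is at most $\frac14$ when $K\ge12\kappa$. ∎

## F Missing proofs of lemmas

### F.1 Proof of Lemma 1

Let $x_\star\in\mathcal X_\star$. Assumption 3 gives $f_i(x_\star+sv)\ge f_i(x_\star)+o(s)$ as $s\downarrow0$, for every $v$. By convexity, $x_\star$ minimizes $f_i$. It therefore minimizes each $M^\gamma_{f_i}$ with the same value, and $\inf M^\gamma=\inf f$.

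Fix $x$, and put $p_i=\operatorname{prox}_{\sigma f_i}(x)$, $\bar p=\operatorname{avg}_ip_i$, $v_i=\|p_i-\bar p\|$ and $r=\operatorname{dist}(\bar p)$. The gradient of $h_i=\operatorname{avg}_j(h_i-h_j)$ is $\delta$-Lipschitz, so $\|\nabla h_i(\bar p)\|\le\delta r$. Since $\sigma\le1/(2\delta)$,
$$h_i(p_i)+\frac{v_i^2}{2\sigma}\ge h_i(\bar p)-\delta rv_i+\frac{v_i^2}{4\sigma}\ge h_i(\bar p)-\sigma\delta^2r^2.$$
Now use convexity of $f$, the identity $\sum_ih_i=0$, and $\operatorname{avg}_i\|x-p_i\|^2=\|x-\bar p\|^2+\operatorname{avg}_iv_i^2$. They give
$$M^\sigma(x)-\inf f\ge f(\bar p)-\inf f-\sigma\delta^2r^2+\frac{\|x-\bar p\|^2}{2\sigma}\ge\frac\mu4r^2+\frac{\|x-\bar p\|^2}{2\sigma}.$$
By the Cauchy–Schwarz inequality, the right side is at least $(r+\|x-\bar p\|)^2/(4/\mu+2\sigma)$. The numerator is at least $\operatorname{dist}^2(x)$, and $2\sigma\le1/(2\mu)$. ∎

### F.2 Proof of Lemma 2

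Let $t=\gamma/4$, $R_i=(I+\gamma H_i)^{-1}$ and $R=(I+\gamma H)^{-1}$. By Fact 3,
$$\operatorname{avg}_i(I-R_i)\preceq I-R\preceq4U_t^{-2}.\tag{7}$$

**Proximal round.** Take $\varphi(\lambda)=1/(1+\gamma\lambda)$. The resolvent identity and $\operatorname{avg}_i(H_i-H)=0$ give
$$\Delta=\operatorname{avg}_iR_i-R=\gamma R\operatorname{avg}_i\big[(H_i-H)(I-R_i)\big].$$
We have $\|V_tR\|\le1$ and $(I-R_i)^2\preceq I-R_i$. So (7) implies $\|V_t\Delta v\|\le2\gamma\delta\|U_t^{-1}v\|$ for all $v$.

**Local gradient steps.** Let $\eta=\gamma/E$ and $\varphi(\lambda)=(1-\eta\lambda)^E$, which lies in $[0,1/(1+\gamma\lambda)]$. Telescoping the difference of powers, and using $\operatorname{avg}_i(H_i-H)=0$ again, gives
$$\Delta=\eta\sum_{k=0}^{E-1}(I-\eta H)^{E-1-k}\operatorname{avg}_i\big[(H_i-H)Z_{i,k}\big],\qquad Z_{i,k}:=I-(I-\eta H_i)^k.$$
For $0\le\lambda\le1/\eta$,
$$0\le1-(1-\eta\lambda)^k\le\min\{1,\gamma\lambda\}\le\frac{2\gamma\lambda}{1+\gamma\lambda}.$$
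Thus $Z_{i,k}^2\preceq2(I-R_i)$, and (7) gives $\operatorname{avg}_i\|Z_{i,k}v\|\le\sqrt8\,\|U_t^{-1}v\|$.

Since $u(1-u)^{2j}\le1/(2j+1)$ on $[0,1]$, for $0\le j<E$ we have
$$\|V_t(I-\eta H)^j\|^2\le1+\frac E{4(2j+1)}\le\frac{5E}{4(j+1)}.$$
These $E$ norms sum to at most $\sqrt5\,E$. Hence $\|V_t\Delta U_t\|\le\sqrt{40}\,\gamma\delta\le7\gamma\delta$. ∎

### F.3 Proof of Lemma 3

**Chebyshev blocks.** For $j=1,\dots,J$, define
$$m_j=2^{\lceil j/2\rceil},\qquad y(x)=\frac{1+2^{-j}-2x}{1-2^{-j}},\qquad c_j(x)=\frac{T_{m_j}(y(x))}{T_{m_j}(y(0))}.$$
The roots of $c_j$ lie in $[2^{-j},1]$. Since $y(0)\ge1+2^{1-j}$, Fact 4 gives $T_{m_j}(y(0))\ge3$. Therefore $|c_j|\le1$ on $[0,1]$ and $|c_j|\le\frac13$ on $[2^{-j},1]$.

**Ordering a block.** Associate with a node $(m,\theta)$, where $0<\theta<\pi$, the polynomial
$$\frac{T_m(y(x))-\cos\theta}{T_m(y(0))-\cos\theta}.$$
The root node $(m_j,\pi/2)$ is $c_j$. By $T_{2m}=2T_m^2-1$, the node $(2m,\theta)$ is the product of a first child $(m,\pi-\theta/2)$ and a second child $(m,\theta/2)$. The leaves are the linear factors of $c_j$. List them in depth-first order.

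On $[0,1]$ we have $-1\le T_m(y(x))\le T_m(y(0))$. Each node is thus bounded in absolute value by $\max\{1,\cot^2(\theta/2)\}$. First children have $\theta>\pi/2$ and are bounded by $1$. Every node has $\theta\ge\pi/(2m_j)$ and is bounded by $4m_j^2\le2^{J+4}$.

A proper initial segment of the list is a product of first children, so it is bounded by $1$. A final segment is a product of at most $J$ nodes, so it is bounded by $2^{J(J+4)}$.

**The sequence.** Let $\ell=J(J+5)\le3J^2$. Then
$$3^{-\ell}\,2^{J(J+4)}\le2^{-J}=\frac1{4G}.\tag{8}$$
Stage $j$ consists of $\ell$ copies of the list for $c_j$. The first half of the sequence runs through stages $1,\dots,J$, and the second half is its reversal. The length satisfies
$$N=2\ell\sum_jm_j\le28\ell\sqrt G\le84J^2\sqrt G.$$

**Products with $k\ge N/2$.** On $[0,2^{-J}]$, all linear factors lie in $[0,1]$. The product $p_k$ consists of complete blocks, including $c_J^\ell$, and at most one final segment. By (8), it is bounded by $1/(4G)$ on $[2^{-J},1]$. This proves the bound on $p_N$ and gives $[p_k]\le2$.

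**Products with $k<N/2$.** Suppose $r_{k+1}$ belongs to stage $j$. The product $p_k$ consists of complete blocks and at most one initial segment, so $|p_k|\le1$ on $[0,1]$. If $j\ge2$, it contains $c_{j-1}^\ell$ and is bounded by $1/(4G)$ on $[2^{1-j},1]$. For every $j$, it follows that
$$[p_k]^2\le1+2^{1-j}G\le6G\,2^{-j}.$$
Stage $j$ has at most $2\ell\,2^{j/2}$ entries, so $\sum_{k<N/2}[p_k]\le5\ell J\sqrt G$.

Combining the two cases,
$$\sum_{k=0}^N[p_k][p_{N-k}]\le20\ell J\sqrt G+4\le63J^3\sqrt G.\qquad∎$$

### F.4 Proof of Lemma 4

The matrix $P'$ is symmetric because its factors are symmetric and form a palindrome. Write $x=t\lambda$, $V=V_t$ and $U=U_t$, and identify functions of $\lambda$ with the corresponding functions of $H$.

**Squaring the filter.** Suppose $e\le1$. We have $P^2=\psi+D$, where
$$\psi=\varphi^2,\qquad|\psi|\le\min\Big\{1,\frac1{4x}\Big\},\qquad D=\varphi\Delta+\Delta\varphi+\Delta^2.$$
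Since $U,V\succeq I$ and $\Delta$ is symmetric, each of $\|V\Delta\|$, $\|\Delta V\|$ and $\|\Delta U\|$ is at most $e$. Also $\|V\varphi\|\le\sqrt{5/4}$. Therefore
$$\|VDU\|\le3e,\qquad\|VDV\|\le4e.\tag{9}$$

The weights at the new scale are
$$V_{Gt}=\nu V,\qquad U_{Gt}=G^{-1/2}\nu U,\qquad\nu:=\sqrt{\frac{1+Gx}{1+x}}\le\sqrt G.\tag{10}$$
Expand the $N+1$ copies of $P^2=\psi+D$ in $P'$, and group the terms by the number of factors $D$.

**No factor $D$.** This term is $\varphi'=p_N(x)\psi^{N+1}$. For $x\le1$, Lemma 3 gives $|\varphi'|\le\min\{1,1/(4Gx)\}$. For $x>1$, apply (4) to the polynomial $4Gx\,p_N(x)$, which has degree $N+1$ and is bounded by $1$ on $[0,1]$. This gives the same bound, so $\varphi'$ meets Definition 2 at scale $Gt$.

**One factor $D$.** Since the sequence is a palindrome, these terms are $g_{N-k}Dg_k$ for $0\le k\le N$, where $g_k=p_k(x)\psi^k$.

For $x\le1$ we have $\nu|g_k|\le[p_k]$. For $x>1$, apply (4) to $(1+Gx)p_k(x)^2$ to get
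$$\nu^2g_k^2\le[p_k]^2\,\frac{(4x)^{2k+1}(4x)^{-2k}}{1+x}\le4[p_k]^2.$$
Thus $\|\nu g_k\|\le2[p_k]$. By (9), (10) and Lemma 3,
$$\sum_{k=0}^N\|V_{Gt}\,g_{N-k}Dg_k\,U_{Gt}\|\le\frac{12e}{\sqrt G}\sum_{k=0}^N[p_{N-k}][p_k]\le756J^3e.$$

**At least two factors $D$.** Such a term has the form $u_0Du_1D\cdots Du_s$ with $s\ge2$, where the $u_l$ are functions of $H$.

The outer functions $u_0$ and $u_s$ are products of factors $(1-x/r_k)\psi$, each bounded by $1+1/(4r_k)$. Each inner function is such a product times one further factor $1-x/r_k$, which is bounded by $(1+x)/r_k$. Hence $\|u_0\|$, $\|u_s\|$ and $\|V^{-1}u_lV^{-1}\|$ for $0<l<s$ are bounded by a constant depending only on $J$.

Now write
$$V(u_0Du_1\cdots Du_s)U=u_0\,(VDV)\,(V^{-1}u_1V^{-1})\cdots(V^{-1}u_{s-1}V^{-1})\,(VDU)\,u_s.$$
There are at most $2^{N+1}$ such terms. By (9) and (10), their total contribution to $\|V_{Gt}(P'-\varphi')U_{Gt}\|$ is at most $C_Je^2$, where $C_J>0$ depends only on $J$.

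Set $e_J=\min\{\frac14,\,44J^3/C_J\}$. For $e\le e_J$,
$$\|V_{Gt}(P'-\varphi')U_{Gt}\|\le756J^3e+C_Je^2\le800J^3e=\Gamma e.\qquad∎$$
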